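\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\tr}{^{\mathrm{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{Global mild solutions of semilinear single-track vehicle models:\\ a short proof for bounded sources or Lipschitz dissipation weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

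\begin{abstract}
This paper gives a short proof of the global existence and uniqueness theorem of Romano, Aamo, \AA slund, and Frisk for the ODE-PDE system describing a single-track vehicle with distributed tyre friction. The forcing terms are assumed to grow at most linearly. The nonlinear source matrix is either bounded, or acts only on the PDE and is dissipative for a Lipschitz diagonal weight. The proof consists of one integration by parts, a $2\times2$ linear system, and one contraction on the whole time interval. It needs no adjoint operator, local theory, classical solutions, or approximation of the data, and it allows locally Lipschitz coefficients and continuous inputs. The original statement asks only that the weight be continuous, although its proof differentiates it. A counterexample shows that the statement is false in that form. The correction excludes none of the original vehicle models, for which an explicit $C^1$ weight is provided.
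\end{abstract}

\section*{Keywords}
Single-track model; distributed friction; semilinear systems; mild solutions; global existence; finite-time blow-up

\section{Introduction}\label{sect:intro}
Distributed friction laws, such as the \emph{Friction with Bristle Dynamics} (FrBD) model \cite{FrBD}, describe the deformation of a rolling tyre by a hyperbolic \emph{partial differential equation} (PDE). In \cite{Source}, Romano, Aamo, \AA slund, and Frisk coupled such laws to the \emph{ordinary differential equations} (ODEs) of a single-track vehicle. Their main well-posedness result \cite[Theorem 3.3]{Source} asserts that the interconnection has a unique global mild solution, under a growth condition on the forcing and a boundedness or weighted dissipativity condition on the source. Two features make this nontrivial: the equations contain the deformation at the trailing edge, which is an unbounded functional of the state, and the nonlinearity is not globally Lipschitz.

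The proof in \cite{Source} has several stages. The linear part is shown to be closed by computing a resolvent, its adjoint is determined, and both operators are shown to be quasi-dissipative. Local mild solutions are then obtained from \cite[Theorem 6.1.4]{Pazy}, and classical ones from \cite[Theorem 6.1.5]{Pazy}. Finally, a Lyapunov function is differentiated along classical solutions, and the resulting Gr\"onwall bound is extended by density and continuous dependence. The passage through classical solutions is the reason why coefficients and inputs are taken to be $C^1$. The later works \cite{Passivity,Singular} refer to \cite{Source} for open-loop global well-posedness, and no other proof of the theorem seems to have appeared.

The present paper obtains existence, uniqueness, and the growth bound together. If a vector field $\bm F$ satisfies a one-sided growth condition, then, on a bounded set and for large $k$, the field $k\bm u+\bm F$ satisfies a corresponding bound \emph{in norm}. Adding $k\bm u$ to the nonlinearity and subtracting it from the generator therefore produces a Picard map that preserves an explicit tube over the whole time interval. No solution has to be differentiated or continued.

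The ingredients have well-known precedents. The weighted energy, and the absorption of the boundary term by the outflow, are taken from \cite{Source}. Moving a multiple of the identity to the linear part, so that a Picard map preserves a convex set, is a classical device; see \cite[Chap.~I]{Brezis} and, for order intervals, \cite{ArendtDaners}. Picard iteration in a tube is used in \cite{MP}, and the exponentially weighted norm is due to Bielecki \cite{Bielecki}. The principle that one-sided bounds give global mild solutions is itself standard (see, e.g., \cite{Tappe} for a stochastic version), and no novelty is claimed for it.

Three results are established. The first is the theorem of \cite{Source}, for locally Lipschitz coefficients and continuous inputs, with a Lipschitz weight in the dissipative case. The second explains the latter condition: with a merely continuous weight, as printed in \cite{Source}, the theorem is false. The third supplies a $C^1$ weight for the vehicle models of \cite{Source}, so that the correction costs nothing there.

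Section~\ref{sect:model} recalls the system, and Sect.~\ref{sect:well} states the results. Conclusions are drawn in Sect.~\ref{sect:conc}. The short proof is given in full in Appendix~\ref{app:global}. The counterexample, on which it does not depend, occupies Appendix~\ref{app:blow}.

\subsection*{Notation}
The Euclidean norm is denoted by $|\cdot|$, the real $2\times2$ matrices by $\mathbf M_2(\R)$, the identity matrix by $\mathbf I_2$, and identity operators by $I$. The state space is $\X\triangleq\R^2\times L^2((0,1);\R^2)$, with elements $\bm u=(\bm y,\bm\zeta)$. Vectors are identified with constant functions where needed. Dots and primes indicate derivatives in $t$ and $\xi$, respectively. The $C_0$-semigroup generated by $\mathscr O$ is written $\eu^{t\mathscr O}$, and $C$ denotes a constant that may change between occurrences.

\section{Semilinear single-track models}\label{sect:model}
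The equations are recalled in Sect.~\ref{sect:ss}, in the notation of \cite{Source}, and the notion of solution in Sect.~\ref{sect:mild}.

\subsection{State-space representation}\label{sect:ss}
Let $\bm x(t)\in\R^2$ collect the lateral velocity and yaw rate, $\bm z(\xi,t)\in\R^2$ the bristle deflections at $\xi\in(0,1)$, and $\bm\delta(t)\in\R^2$ the steering angles. With the relative velocity $\bm v\triangleq\mathbf A_2\bm x+\mathbf G_2\bm\delta$, the system reads
\begin{subequations}\label{eq:sys}
\begin{align}
&\dot{\bm x}=\mathbf A_1\bm x+\mathbf G_1\bigl[\mathscr K_1\bm z+\mathbf\Sigma(\bm v)\mathscr K_2\bm z+\bm h_1(\bm v)\bigr],\\
&\partial_t\bm z+\mathbf\Lambda\partial_\xi\bm z=\mathbf\Sigma(\bm v)\bigl[\bm z+\mathscr K_3\bm z\bigr]+\mathscr K_4\bm z+\bm h_2(\bm v),\\
&\bm z(0,t)=\bm 0,
\end{align}
\end{subequations}
where $\mathbf\Sigma:\R^2\to\mathbf M_2(\R)$, $\bm h_1,\bm h_2:\R^2\to\R^2$, and
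\begin{align*}
\mathscr K_1\bm\zeta&\triangleq\int_0^1\mathbf K_1\bm\zeta\dif\xi+\mathbf K_2\bm\zeta(1),&
\mathscr K_2\bm\zeta&\triangleq\int_0^1\mathbf K_3\bm\zeta\dif\xi,\\
\mathscr K_3\bm\zeta&\triangleq\int_0^1\mathbf K_4\bm\zeta\dif\xi,&
\mathscr K_4\bm\zeta&\triangleq\int_0^1\mathbf K_5\bm\zeta\dif\xi+\mathbf K_6\bm\zeta(1).
\end{align*}
Throughout, $\mathbf K_1,\mathbf K_3,\mathbf K_4,\mathbf K_5\in C^0([0,1];\mathbf M_2(\R))$, the matrices $\mathbf A_1,\mathbf A_2,\mathbf G_1,\mathbf G_2,\mathbf K_2,\mathbf K_6,\mathbf\Lambda$ are constant, and $\mathbf\Lambda$ is diagonal and positive definite.

\subsection{Mild solutions}\label{sect:mild}
System~\eqref{eq:sys} takes the form $\dot{\bm u}=\mathscr A\bm u+\bm f(t,\bm u)$, with
\begin{equation}\label{eq:A}
\mathscr A(\bm y,\bm\zeta)\triangleq(\bm 0,-\mathbf\Lambda\bm\zeta')+\mathscr G\bm\zeta(1),\qquad
\mathscr G\bm b\triangleq(\mathbf G_1\mathbf K_2\bm b,\mathbf K_6\bm b),
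\end{equation}
on the dense domain $\mathscr D(\mathscr A)\triangleq\{(\bm y,\bm\zeta)\in\X\mid\bm\zeta\in H^1((0,1);\R^2),\ \bm\zeta(0)=\bm 0\}$, and
\begin{equation}\label{eq:f}
\bm f(t,\bm u)\triangleq
\begin{bmatrix}\mathbf A_1\bm y+\mathbf G_1\int_0^1\mathbf K_1\bm\zeta\dif\xi\\[2pt] \int_0^1\mathbf K_5\bm\zeta\dif\xi\end{bmatrix}
+\begin{bmatrix}\mathbf G_1\bm h_1(\bm v)\\[2pt] \bm h_2(\bm v)\end{bmatrix}
+\begin{bmatrix}\mathbf G_1\mathbf\Sigma(\bm v)\mathscr K_2\bm\zeta\\[2pt] \mathbf\Sigma(\bm v)[\bm\zeta+\mathscr K_3\bm\zeta]\end{bmatrix},
\end{equation}
where $\bm v=\mathbf A_2\bm y+\mathbf G_2\bm\delta(t)$. Proposition~\ref{prop:gen} shows that $\mathscr A$ is a generator. A \emph{mild solution} is a continuous $\X$-valued function satisfying
\begin{equation}\label{eq:mild}
\bm u(t)=\eu^{t\mathscr A}\bm u_0+\int_0^t\eu^{(t-s)\mathscr A}\bm f\bigl(s,\bm u(s)\bigr)\dif s.
\end{equation}
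Only two facts about semigroups are needed. Both concern linear operators, and versions of both are also used in \cite{Source}.
\begin{enumerate}[(F.1)]
\item\label{F1} \emph{Lumer--Phillips theorem} \cite[Theorem 1.4.3]{Pazy}. A densely defined linear operator $\mathscr O$ on a real Hilbert space generates a contraction semigroup if $\langle\mathscr O\bm u,\bm u\rangle\le0$ on its domain and $I-\mathscr O$ is onto.
\item\label{F2} \emph{Bounded perturbations} \cite[Sect.~3.1]{Pazy}. If $\mathscr O$ is a generator and $\mathscr B$ is linear and bounded, then $\mathscr O+\mathscr B$ is a generator, and $\eu^{t(\mathscr O+\mathscr B)}=\eu^{t\mathscr O}+\int_0^t\eu^{(t-s)\mathscr O}\mathscr B\eu^{s(\mathscr O+\mathscr B)}\dif s$ in the strong sense.
\end{enumerate}
By \ref{F2} and Fubini's theorem, a mild solution for the pair $(\mathscr O+\mathscr B,\bm f)$ is one for $(\mathscr O,\mathscr B+\bm f)$. The converse follows by perturbing with $-\mathscr B$. Bounded linear terms may thus be moved freely between the generator and the nonlinearity. In particular, Eq.~\eqref{eq:mild} defines the same solutions as in \cite{Source}, where the first term of Eq.~\eqref{eq:f} belongs to the generator.

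\section{Well-posedness}\label{sect:well}
The main theorem is stated in Sect.~\ref{sect:global}. Its assumption on the weight is examined in Sect.~\ref{sect:weight}, and verified for the vehicle models in Sect.~\ref{sect:vehicle}.

\subsection{Global existence and uniqueness}\label{sect:global}
\begin{theorem}[Global mild solutions]\label{thm:global}
Let $\bm\delta\in C^0(\R_{\ge0};\R^2)$, and let $\mathbf\Sigma$, $\bm h_1$, and $\bm h_2$ be locally Lipschitz, with
\begin{equation}\label{eq:growth}
|\bm h_1(\bm v)|+|\bm h_2(\bm v)|\le C(1+|\bm v|),\qquad\bm v\in\R^2.
\end{equation}
Assume either of the following.
\begin{enumerate}[(H.1)]
\item\label{H1} $\mathbf K_3=\mathbf 0$, and there is a weight $\mathbf P=\diag\{P_1,P_2\}$, with $P_1,P_2:[0,1]\to\R_{>0}$ Lipschitz, such that
\begin{equation}\label{eq:diss}
\int_0^1\bm\zeta\tr\mathbf P\mathbf\Sigma(\bm v)\bigl[\bm\zeta+\mathscr K_3\bm\zeta\bigr]\dif\xi\le0,\qquad\bm v\in\R^2,\quad\bm\zeta\in L^2((0,1);\R^2).
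\end{equation}
\item\label{H2} $\mathbf\Sigma$ is bounded on $\R^2$.
\end{enumerate}
Then every $(\bm x_0,\bm z_0)\in\X$ is the initial value of exactly one mild solution $(\bm x,\bm z)\in C^0(\R_{\ge0};\X)$ of system~\eqref{eq:sys}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:global}.
\end{proof}

Several assumptions of \cite[Theorem 3.3]{Source} have been dropped: $\mathbf\Sigma$, $\bm h_1$, $\bm h_2$, and $\bm\delta$ need not be $C^1$, the input need not be bounded, and \ref{H1} no longer requires $\mathbf K_2=\mathbf 0$. The only assumption that has been strengthened is the regularity of $\mathbf P$.

\subsection{Regularity of the weight}\label{sect:weight}
The statement in \cite{Source} allows any continuous positive diagonal weight. Its proof, however, differentiates $\mathbf P$ and bounds $\int_0^1\bm z\tr\mathbf P'\mathbf\Lambda\bm z\dif\xi$ by a multiple of the energy. Theorem~\ref{thm:blow} shows that no other argument can close this gap.

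\begin{theorem}[Blow-up for a continuous weight]\label{thm:blow}
There is a system of the form~\eqref{eq:sys}, with $\mathbf\Sigma\in C^\infty$, $\bm h_1$ constant, $\bm h_2=\bm\delta=\bm 0$, and $\mathbf K_2=\mathbf K_3=\mathbf 0$, that satisfies Eq.~\eqref{eq:diss} for a weight $\mathbf P=p\mathbf I_2$ with $p\in C^0([0,1];\R_{>0})$, and has no global mild solution for some $(\bm x_0,\bm z_0)\in\X$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:blow}.
\end{proof}

\begin{remark}
In the proof of Theorem~\ref{thm:global}, Lipschitz continuity of $\mathbf P$ serves only to obtain $\langle\mathscr A\bm u,\bm u\rangle\le\omega\norm{\bm u}^2$ in the weighted inner product, Eq.~\eqref{eq:qd}. The proof therefore covers every continuous positive diagonal weight with this property. These include the absolutely continuous weights whose derivative is bounded above, which is what the calculation in \cite{Source} uses.
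\end{remark}

\subsection{Models with rigid and flexible carcass}\label{sect:vehicle}
The system of Theorem~\ref{thm:blow} has a skew-symmetric source matrix and does not describe a vehicle. In the models of \cite[Sects.~3.2.1 and 3.2.2]{Source},
\begin{equation}\label{eq:veh}
\mathbf\Sigma(\bm v)=-\diag\{s_1(\bm v),s_2(\bm v)\},\qquad\mathbf K_4=-\diag\{\psi_1\bar p_1,\psi_2\bar p_2\},
\end{equation}
where $s_i\ge0$, the pressure $\bar p_i\in C^1([0,1];\R_{\ge0})$ has unit integral, and $\psi_i\in[0,1)$. The rigid carcass corresponds to $\psi_i=0$.

\begin{proposition}\label{prop:weight}
For coefficients as in Eq.~\eqref{eq:veh}, inequality~\eqref{eq:diss} holds with the positive $C^1$ weights $P_i\triangleq\psi_i\bar p_i+1-\psi_i$, $i\in\{1,2\}$.
\end{proposition}
\begin{proof}
Since $0\le\psi_i\bar p_i\le P_i$ and $\int_0^1P_i\dif\xi=1$, the Cauchy--Schwarz inequality gives
\[
\int_0^1P_i\zeta_i\dif\xi\int_0^1\psi_i\bar p_i\zeta_i\dif\xi\le\biggl(\int_0^1P_i|\zeta_i|\dif\xi\biggr)^2\le\int_0^1P_i\zeta_i^2\dif\xi.
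\]
Multiplying by $s_i(\bm v)$ and summing over $i$ yields Eq.~\eqref{eq:diss}.
\end{proof}

Hence each of these models that meets the printed hypotheses of \cite[Theorem 3.3]{Source} also meets those of Theorem~\ref{thm:global}.

\begin{remark}
The flexible-carcass model has $\mathbf K_3=\mathbf 0$, $\bm h_1=\bm 0$, and $\bm h_2$ linear. It therefore has unique global mild solutions whenever $s_1,s_2$ are locally Lipschitz and $\bm\delta$ is continuous. The conditions $\bar p_i>0$ and $\psi_i\max\bar p_i\le1$ of \cite[Proposition 3.1]{Source} are not needed, so the parabolic pressure distribution is admissible.
\end{remark}

\section{Conclusions}\label{sect:conc}
Under the assumptions of Theorem~\ref{thm:global}, global existence and uniqueness for system~\eqref{eq:sys} were derived from two textbook facts on linear semigroups and the contraction principle. Avoiding classical solutions shortens the proof and removes the differentiability assumptions on the nonlinearities and the input. Continuity of the dissipation weight was shown to be insufficient for the general system, whereas the vehicle models of \cite{Source} always admit a $C^1$ weight. The case in which $\mathbf\Sigma$ is unbounded and $\mathbf K_3\neq\mathbf 0$ lies outside both the original theorem and the present one.

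\appendix
\section{Technical results and proofs}
\subsection{Proof of Theorem~\ref{thm:global}}\label{app:global}
Take $\mathbf P$ from \ref{H1}, or $\mathbf P=\mathbf I_2$ under \ref{H2}, and equip $\X$ with the inner product
\[
\bigl\langle(\bm y_1,\bm\zeta_1),(\bm y_2,\bm\zeta_2)\bigr\rangle\triangleq\bm y_1\tr\bm y_2+\int_0^1\bm\zeta_1\tr\mathbf P\bm\zeta_2\dif\xi.
\]
Its norm $\norm{\cdot}$ is equivalent to the usual one. Proposition~\ref{prop:gen} treats the linear part, and Proposition~\ref{prop:tube} the nonlinear one.

\begin{proposition}[Generation]\label{prop:gen}
For some $\omega\ge0$, the operator $\mathscr A-\omega I$ generates a semigroup $S(t)$ of contractions on $(\X,\norm{\cdot})$.
\end{proposition}
\begin{proof}
Let $\bm u=(\bm y,\bm\zeta)\in\mathscr D(\mathscr A)$. Since $\mathbf P\mathbf\Lambda$ is diagonal, positive definite, and Lipschitz, integration by parts gives, for some $\alpha>0$,
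\begin{equation}\label{eq:qd}
\begin{split}
\langle\mathscr A\bm u,\bm u\rangle&=-\frac12\bm\zeta\tr(1)\mathbf P(1)\mathbf\Lambda\bm\zeta(1)+\langle\mathscr G\bm\zeta(1),\bm u\rangle+\frac12\int_0^1\bm\zeta\tr\mathbf P'\mathbf\Lambda\bm\zeta\dif\xi\\
&\le-\alpha|\bm\zeta(1)|^2+C|\bm\zeta(1)|\norm{\bm u}+C\norm{\bm u}^2\le\omega\norm{\bm u}^2,
\end{split}
\end{equation}
with $\omega\triangleq C+C^2/(4\alpha)$. In particular, $(\omega+1)I-\mathscr A$ is injective. By \ref{F1}, it remains to show that it is onto.

Write this operator as $\mathscr L-\mathscr G\tau$, where $\tau\bm u\triangleq\bm\zeta(1)$ and $\mathscr L\bm u\triangleq(\omega+1)\bm u+(\bm 0,\mathbf\Lambda\bm\zeta')$. The map $\mathscr L:\mathscr D(\mathscr A)\to\X$ is bijective, because inverting it amounts to solving a linear ODE with $\bm\zeta(0)=\bm 0$. Given $\bm w\in\X$, suppose that $\bm b\in\R^2$ solves the $2\times2$ system
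\[
(\mathbf I_2-\tau\mathscr L^{-1}\mathscr G)\bm b=\tau\mathscr L^{-1}\bm w.
\]
Then $\bm u\triangleq\mathscr L^{-1}(\bm w+\mathscr G\bm b)$ satisfies $\tau\bm u=\bm b$ and $(\mathscr L-\mathscr G\tau)\bm u=\bm w$. For $\bm w=\bm 0$, injectivity forces $\bm u=\bm 0$, and so $\bm b=\bm 0$. The system is thus nonsingular, and solvable for every $\bm w$.
\end{proof}

\begin{proposition}[Invariant tube]\label{prop:tube}
Let $\bm F:[0,T]\times\X\to\X$ be continuous, and Lipschitz in $\bm u$ on bounded sets, uniformly in $t$. Suppose that, for some $c>0$,
\begin{equation}\label{eq:one}
\langle\bm F(t,\bm u),\bm u\rangle\le c\bigl(1+\norm{\bm u}^2\bigr),\qquad(t,\bm u)\in[0,T]\times\X.
\end{equation}
Then $\dot{\bm u}=(\mathscr A-\omega I)\bm u+\bm F(t,\bm u)$ has exactly one mild solution on $[0,T]$ for each $\bm u_0\in\X$.
\end{proposition}
\begin{proof}
Fix any $R\ge\max\{1,\norm{\bm u_0}\}$, and define
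\[
\rho(t)\triangleq R\eu^{3ct},\qquad\mathcal E\triangleq\bigl\{\bm u\in C^0([0,T];\X)\bigm|\norm{\bm u(t)}\le\rho(t)\text{ for all }t\bigr\}.
\]
Let $M>0$ and $L>0$ be a bound and a Lipschitz constant for $\bm F$ on the ball of radius $\rho(T)$, and set $k\triangleq M^2/(2c)$. If $\norm{\bm w}\le\rho=\rho(t)$, then Eq.~\eqref{eq:one} and $\rho\ge1$ give
\begin{equation}\label{eq:key}
\norm{k\bm w+\bm F(t,\bm w)}^2\le k^2\rho^2+2kc(1+\rho^2)+2kc\le(k+3c)^2\rho^2.
\end{equation}
By \ref{F2} with $\mathscr B=-kI$, the mild solutions are exactly the fixed points of
\[
(\Phi\bm u)(t)\triangleq\eu^{-kt}S(t)\bm u_0+\int_0^t\eu^{-k(t-s)}S(t-s)\bigl[k\bm u(s)+\bm F\bigl(s,\bm u(s)\bigr)\bigr]\dif s.
\]
This map sends $\mathcal E$ into itself, since Eq.~\eqref{eq:key} yields
\[
\norm{(\Phi\bm u)(t)}\le R\eu^{-kt}\biggl(1+\int_0^t(k+3c)\eu^{(k+3c)s}\dif s\biggr)=\rho(t).
\]
Moreover, $\mathcal E$ is complete for the metric $d(\bm u,\tilde{\bm u})\triangleq\max_t\eu^{-2Lt}\norm{\bm u(t)-\tilde{\bm u}(t)}$, and
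\[
d(\Phi\bm u,\Phi\tilde{\bm u})\le(k+L)\,d(\bm u,\tilde{\bm u})\int_0^\infty\eu^{-(k+2L)s}\dif s=\frac{k+L}{k+2L}\,d(\bm u,\tilde{\bm u}).
\]
Hence $\mathcal E$ contains exactly one mild solution. Any two mild solutions starting from $\bm u_0$ lie in $\mathcal E$ when $R$ is large enough, so they coincide.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Fix $T>0$ and set $\bm F(t,\bm u)\triangleq\bm f(t,\bm u)+\omega\bm u$. On $[0,T]$, one has $|\bm v|\le C(1+\norm{\bm u})$. The functions $\mathbf\Sigma,\bm h_1,\bm h_2$ are Lipschitz on bounded subsets of $\R^2$, and all the integral operators in Eq.~\eqref{eq:f} are bounded. Thus $\bm F$ is continuous, and Lipschitz in $\bm u$ on bounded sets, uniformly in $t$.

By Eq.~\eqref{eq:growth}, the first two terms of Eq.~\eqref{eq:f} have norm at most $C(1+\norm{\bm u})$. Under \ref{H2}, so does the third. Under \ref{H1}, $\mathscr K_2=0$, and the inner product of the third term with $\bm u$ is the integral in Eq.~\eqref{eq:diss}, which is nonpositive. In both cases Eq.~\eqref{eq:one} holds. Proposition~\ref{prop:tube} and \ref{F2} now give a unique mild solution of system~\eqref{eq:sys} on $[0,T]$. By uniqueness, the solutions for different $T$ agree on their common interval, and define the global one.
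\end{proof}

\subsection{Proof of Theorem~\ref{thm:blow}}\label{app:blow}
Identify $\R^2$ with $\mathbb C$. Given $p\in C^0([0,1];\R_{>0})$ and $\Omega\in C^\infty(\R;\R)$, consider
\begin{equation}\label{eq:ex}
\dot x=\im+\int_0^1pz\dif\xi,\qquad
\partial_tz+\partial_\xi z=\im\Omega(\IM x)\biggl(z-\int_0^1pz\dif\xi\biggr)+z(1,t),\qquad z(0,t)=0.
\end{equation}
This is system~\eqref{eq:sys} with $\mathbf\Lambda=\mathbf A_2=\mathbf G_1=\mathbf K_6=\mathbf I_2$, $\mathbf K_1=-\mathbf K_4=p\mathbf I_2$, $\bm h_1=\im$, $\mathbf\Sigma(v)$ the multiplication by $\im\Omega(\IM v)$, and all other coefficients and the input equal to zero. For $\mathbf P=p\mathbf I_2$, the integral in Eq.~\eqref{eq:diss} equals
\[
\RE\Biggl[\im\Omega(\IM v)\Biggl(\int_0^1p|\zeta|^2\dif\xi-\biggl|\int_0^1p\zeta\dif\xi\biggr|^2\Biggr)\Biggr]=0.
\]
The weight $p$ will be chosen so that the weighted mean of a travelling profile has infinite variation. The rotation $\Omega$ will then convert this variation into growth of $\IM x$.

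\paragraph{The weight.}
Let $a\triangleq1/3$, and let $\chi$ be a smooth function equal to $0$ on $(-\infty,a/3]$ and to $1$ on $[2a/3,\infty)$. For $\eta>0$, define
\[
\varphi(t)\triangleq\eta\chi(t)(a-t)^6\sin\bigl((a-t)^{-7}\bigr)\quad(t<a),\qquad\varphi(t)\triangleq0\quad(t\ge a).
\]
Write $r\triangleq\max\{a-t,0\}$. As $t\uparrow a$, one has $\dot\varphi=7\eta r^{-2}\cos(r^{-7})+O(r^5)$. Since $\int_1^\infty s^{-1}|\cos s|\dif s=\infty$, the substitution $s=r^{-7}$ gives
\begin{equation}\label{eq:var}
\int_0^a(a-t)|\dot\varphi(t)|\dif t=\infty.
\end{equation}
Furthermore, $|\varphi(t)-\varphi(t-s)|\le C\min\{s^{3/4},1\}$ for $t\in[0,a]$ and $s>0$. Indeed, the difference is at most $Csr^{-2}$ if $s\le r^8$, at most $C(r+s)^6$ if $r^8<s\le1$, and always bounded. By dominated convergence,
\[
g(t)\triangleq\frac{2}{3\kappa}\int_0^\infty\frac{\varphi(t)-\varphi(t-s)}{s^{5/3}}\dif s,\qquad\kappa\triangleq\int_0^1s^{-2/3}(1-s)^{-1/3}\dif s,
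\]
is continuous on $[0,a]$, with $g(0)=0$. This is the classical solution of Abel's integral equation. Explicitly, for $t<a$, integration by parts gives $g(t)=\kappa^{-1}\int_0^t\dot\varphi(t-s)s^{-2/3}\dif s$. The convolution of $s^{-2/3}$ and $s^{-1/3}$ on $\R_{>0}$ is the constant $\kappa$, so
\begin{equation}\label{eq:abel}
\int_0^tg(s)(t-s)^{-1/3}\dif s=\varphi(t),\qquad t\in[0,a).
\end{equation}

Fix $\eta$ so small that $|g|\le1/2$. Set $p\triangleq1$ on $[0,a]$ and $p(\xi)\triangleq1+g(\xi-a)$ on $[a,2a]$. As $\int_0^{2a}p\dif\xi\le5/6$, this function has a continuous positive extension to $[0,1]$ with unit integral. Let $z_0(\xi)\triangleq(a-\xi)^{-1/3}$ on $(0,a)$, and $z_0\triangleq0$ elsewhere on $\R$. Then $z_0\in L^2$, and Eq.~\eqref{eq:abel} gives
\begin{equation}\label{eq:mean}
\int_0^1p(\xi)z_0(\xi-t)\dif\xi=m_0+\varphi(t),\qquad t\in[0,a),\qquad m_0\triangleq\int_0^az_0\dif\xi.
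\end{equation}

\paragraph{The lumped state.}
On $[0,a)$, define the smooth functions
\[
\theta\triangleq\arctan\dot\varphi,\qquad m(t)\triangleq m_0+\int_0^t\eu^{\im\theta}\dot\varphi\dif s,\qquad x(t)\triangleq\int_0^t(\im+m)\dif s.
\]
The imaginary part $x_2\triangleq\IM x$ satisfies $x_2(0)=0$, $\dot x_2(0)=1$, and
\[
\ddot x_2=\frac{\dot\varphi^2}{\sqrt{1+\dot\varphi^2}}\ge\max\{0,|\dot\varphi|-1\}.
\]
Hence $\dot x_2\ge1$. By Eq.~\eqref{eq:var} and monotone convergence, $x_2(t)=t+\int_0^t(t-s)\ddot x_2(s)\dif s\to\infty$ as $t\uparrow a$. Thus $x_2$ is a diffeomorphism from $[0,a)$ onto $\R_{\ge0}$. Set $\Omega\triangleq\dot\theta\circ x_2^{-1}$ on $\R_{\ge0}$, and $\Omega\triangleq0$ elsewhere. This function is smooth, because $\theta$ vanishes near $t=0$.

\paragraph{The distributed state.}
The function $n\triangleq\eu^{-\im\theta}m$ satisfies $\dot n=\dot\varphi-\im\dot\theta n$ and $n(0)=m_0$. Let $q$ solve $\dot q=q-\im\dot\theta n$ on $[0,a)$, with $q(t)=0$ for $t\le0$, and define
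\begin{equation}\label{eq:z}
z(\xi,t)\triangleq\eu^{\im\theta(t)}\bigl[z_0(\xi-t)+q(t)-q(t-\xi)\bigr],\qquad t\in[0,a).
\end{equation}
Since $p=1$ on $[0,t]$, Eq.~\eqref{eq:mean} gives
\[
\eu^{-\im\theta}\int_0^1pz\dif\xi=m_0+\varphi+q-\int_0^tq\dif s.
\]
The right-hand side has the same derivative and initial value as $n$. Therefore $\int_0^1pz\dif\xi=m$.

To verify that $(x,z)$ is a mild solution, replace $z_0$ in Eq.~\eqref{eq:z} by some $\zeta\in C_c^\infty(0,a)$, leaving $\theta$, $m$, and $q$ unchanged, and call the result $z^\zeta$. As $q$ is locally Lipschitz on $(-\infty,a)$, the pair $(x,z^\zeta)$ belongs to $C^1([0,a);\X)$ and takes values in $\mathscr D(\mathscr A)$. Also, $z^\zeta(1,t)=\eu^{\im\theta}q$, whence
\[
\dot x=\im+m,\qquad\partial_tz^\zeta+\partial_\xi z^\zeta=\im\dot\theta z^\zeta+\eu^{\im\theta}\dot q=\im\dot\theta(z^\zeta-m)+z^\zeta(1,t).
\]
Thus $(x,z^\zeta)$ satisfies the variation-of-constants formula for $\mathscr A$ with source $(\im+m,\im\dot\theta(z^\zeta-m))$. Here $\mathscr A$ is a generator by Proposition~\ref{prop:gen} with the weight $\mathbf I_2$. As $\zeta\to z_0$ in $L^2$, one has $z^\zeta\to z$ in $L^2$, uniformly in $t$, and the formula passes to the limit. Since $\dot\theta=\Omega(\IM x)$ and $m=\int_0^1pz\dif\xi$, the pair $(x,z)$ is a mild solution of Eq.~\eqref{eq:ex} on $[0,a)$, starting from $(0,z_0)$.

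Finally, the nonlinearity is Lipschitz on bounded sets. By Gr\"onwall's inequality, any global mild solution starting from $(0,z_0)$ would coincide with $(x,z)$ on $[0,a)$. This contradicts its continuity at $t=a$, because $x_2(t)\to\infty$. \qed

\end{document}
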